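# Bayesian Fictitious Play in Generic Zero-Sum Games: Moderate Risk Aversion Makes Play Itself Converge

Claude

*Autonomous unpublished manuscript*

**Abstract:** In zero-sum games, fictitious play makes time averages converge, possibly very slowly, while the actions may keep jumping between extremes. We show that learning about risk can remove both defects. Two firms repeatedly divide their budgets and observe each other's allocations. Each learns the mean and covariance of its rival's allocation from a conjugate prior and maximizes expected payoff minus a multiple of its variance. The risk aversion coefficients $\gamma,\gamma'$ are positive and lie below an explicit threshold, which is infinite in completely mixed games. If the matrix game has a unique equilibrium, we prove that the allocations themselves converge to it from every such prior. Up to logarithmic factors, the first firm's mean squared error over $t$ periods is $O(t^{-\theta})$ and the error of its average allocation is $O(t^{-(1+\theta)/2})$, where $\theta=\gamma/(\gamma+\gamma')$. For the second firm, $1-\theta$ replaces $\theta$. Averages therefore converge faster than the rate $t^{-1/2}$ that Karlin conjectured for fictitious play. If the equilibrium is also completely mixed, these exponents are exact unless both prior means equal the equilibrium.

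**Keywords:** Bayesian learning; fictitious play; risk-averse learning; zero-sum games; last-iterate convergence; normal-inverse Wishart prior

## 1. Introduction

A learning model justifies an equilibrium when agents who follow the model end up playing it. Fictitious play [1] passes this test only in a weak sense. In zero-sum games its time averages approach equilibrium [2], but a risk-neutral best reply is an extreme action except at ties. Behavior therefore does not settle at a mixed equilibrium [3,4]. The averages can also be slow. Karlin [5] conjectured the rate $t^{-1/2}$. This fails with adversarial tie-breaking [6] and without it [7], and the polynomial rate can be arbitrarily slow [8].

Yazar [9] proposed a version of fictitious play in which firms learn both the mean and the variance of their rivals' output and penalize the variance of profit. That paper argues that risk aversion can stabilize competition. However, its result for learned variance is local, concerns a linear Cournot market, and has a stability condition that does not involve risk aversion. Since learned risk vanishes as play settles, a basic question remains. Can this vanishing risk produce convergence where risk-neutral fictitious play does not?

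We answer the question in the standard setting for that failure, a zero-sum game with a mixed equilibrium. The answer is positive, and the speed of convergence obeys a simple law: the two firms share a fixed total exponent in proportion to their risk aversion.

*Related Work:* Fixed payoff perturbations make choice probabilities converge under fictitious play in zero-sum games, but the limit is a perturbed equilibrium [3,10]. Continuous-time regularized learning cycles around interior equilibria [11]. Optimistic algorithms achieve convergence of play by extrapolating recent payoffs [12], even at geometric rates [13]. They are faster than the rule studied here, whose interest lies in being ordinary myopic Bayesian choice, with no step size, extrapolation or cooling schedule. Our firms turn out to adjust more strongly after losses. This resembles the "win or learn fast" rule, which is proved in [14] to converge in $2\times2$ games.

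Other work on risk-averse learning targets risk-adjusted equilibria [15,16]. The closest recent study [17] treats fictitious play with nonlinear evaluations of pure actions when one player has two actions. In those models, the rival's randomization is itself a source of risk. Here, as in [9], actions are divisible and risk comes from their variation over time.

Our preliminary estimate adapts the logarithmic regret argument of Hazan, Agarwal and Kale [18]. Our main estimate uses the weighted geometric mean of matrices [19], together with the classical averaging device of adding a small corrector to an almost conserved quantity.

*Contributions:* We assume throughout that both firms are risk-averse and satisfy the upper bound (4) below.

1. In every zero-sum matrix game, the equilibrium gap of the averages is $O(\sqrt{\log t/t})$ (Theorem 1).
2. If the equilibrium is unique, play converges to it, and the averages converge with an exponent strictly above $1/2$ that does not depend on the size of the game (Theorem 2, the main result).
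3. If the unique equilibrium is completely mixed, the exponents are exact unless both prior means equal the equilibrium (Theorem 3).

Section 2 describes the market. Section 3 defines the learning rule and treats averages. Section 4 proves convergence of play, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Zero-Sum Duopoly Model and Previous Work

Two firms compete for a market of fixed value. Firm 1 divides a unit budget among $m\ge2$ activities, and firm 2 among $m'\ge2$ activities. Their allocations $p$ and $q$ are points of the corresponding simplices. Firm 1 receives $p^TAq$ and firm 2 receives $-p^TAq$. In each period $t=1,2,\dots$ they choose $p_t,q_t$ simultaneously, and both choices are then observed.

Adding a constant to all entries of $A$ will not affect any choice, so we take the value of the game to be zero. An equilibrium is then a pair of allocations with $Aq^*\le0\le A^Tp^*$. It is *completely mixed* if all its coordinates are positive. We write $\bar p_t,\bar q_t$ for the averages over the first $t$ periods and set

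$$\operatorname{gap}_t=\max_i(A\bar q_t)_i-\min_j(A^T\bar p_t)_j. \tag{1}$$

### 2.1. Fictitious Play and Risk-Neutral Agents

In classical fictitious play, $p_{t+1}$ maximizes $p^TA\bar q_t$ and $q_{t+1}$ minimizes $\bar p_t^TAq$. Robinson's argument gives $\operatorname{gap}_t=O(t^{-1/(m+m'-2)})$ [2,20]. The objectives are linear, so $p_t$ cannot converge to a point other than a vertex unless there is an exact tie in every late period.

### 2.2. Notation

A prime marks the counterpart of an object for firm 2. We write $|\xi|_M^2=\xi^TM\xi$ and $\Delta x_t=x_{t+1}-x_t$. Inequalities between symmetric matrices refer to the semidefinite order, and a scalar $\mu$ in a matrix expression stands for $\mu\,\mathrm{Id}$.

Positive constants $c,C$ may change from line to line. They may depend on the game, the priors, the risk aversions and the tie-breaking, but never on time or on auxiliary parameters. Bounds involving $\log t$ are meant for $t\ge2$.

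## 3. Bayesian Fictitious Play with Inverse Wishart Prior

Firm 1 treats the $q_t$ as independent draws from a normal distribution on the hyperplane $\sum_jq_j=1$, with unknown mean and covariance. It uses the conjugate normal-inverse Wishart prior [21]. For $m'=2$ this is the normal-inverse gamma prior of [9].

The hyperparameters are a point $\nu_1$ of the hyperplane, numbers $\kappa_1>0$ and $\alpha_1>m'$, and a positive semidefinite matrix $\Psi_1$ whose kernel is spanned by $(1,\dots,1)$. With the forecast error $v_t=q_t-\nu_t$, the updates are

$$\kappa_{t+1}=\kappa_t+1,\quad \alpha_{t+1}=\alpha_t+1,\quad \nu_{t+1}=\nu_t+\frac{v_t}{\kappa_{t+1}},\quad \Psi_{t+1}=\Psi_t+\frac{\kappa_t}{\kappa_{t+1}}v_tv_t^T. \tag{2}$$

In particular, $\kappa_t\nu_t$ increases by $q_t$ in period $t$, and $\Psi_t+\kappa_t\nu_t\nu_t^T$ increases by $q_tq_t^T$.

The predictive distribution of $q_t$ has mean $\nu_t$ and covariance $\frac{\kappa_t+1}{\kappa_t(\alpha_t-m')}\Psi_t$. The firm maximizes expected payoff minus $\gamma$ times its variance, where $\gamma>0$. After multiplying by $\kappa_t$, this means that $p_t$ maximizes

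$$\Phi_t(p)=\kappa_t\,p^TA\nu_t-g_t\|p\|_t^2,\qquad \|p\|_t=|A^Tp|_{\Psi_t},\qquad g_t=\gamma\,\frac{\kappa_t+1}{\alpha_t-m'} \tag{3}$$

over the simplex. Ties are broken arbitrarily. Note that $g_t=\gamma+O(1/t)$ and $\Delta g_t=O(1/t^2)$. Firm 2 behaves in the same way, with payoff matrix $-A^T$, its own prior and a coefficient $\gamma'>0$.

We assume that some equilibrium satisfies

$$\gamma\max_j(A^Tp^*)_j<1,\qquad \gamma'\max_i(-Aq^*)_i<1. \tag{4}$$

**Theorem 1.** *Under (4), $\operatorname{gap}_t\le C\sqrt{\log t/t}$.*

**Remark 1.** *Condition (4) holds for all $\gamma,\gamma'$ if there is a completely mixed equilibrium. In any game it holds when $\gamma,\gamma'<1/(\max A_{ij}-\min A_{ij})$. It excludes a known anomaly of the mean–variance criterion: an agent with $\gamma\pi>1$ refuses a free lottery that pays $\pi>0$ with small probability.*

The proof uses two lemmas. The first is the standard determinant estimate; see [18].

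**Lemma 1.** *Let $H_1$ be positive definite and $H_{t+1}=H_t+\xi_t\xi_t^T$, with $\xi_t$ bounded. The sum of $|\xi_t|^2_{H_t^{-1}}+1/t$ over any set of $W$ periods is at most $C\log(1+W)$.*

**Proof.** Deleting the updates of the other periods can only increase the summands. After this deletion, boundedness gives

$$|\xi_t|^2_{H_t^{-1}}\le C\log\big(1+|\xi_t|^2_{H_t^{-1}}\big)=C\Delta\log\det H_t.$$

The sum telescopes, and the last matrix is at most $H_1+CW$. The bound for $1/t$ is immediate. □

**Lemma 2.** *The quantity $E_t=\Phi_t(p_t)+\Phi_t'(q_t)$ satisfies $E_t-E_u\le C\log(1+t-u)$ whenever $u\le t$.*

**Proof.** Since $\|p\|_t^2\le Ct$ on the simplex, (2) and (3) give

$$\Phi_{t+1}(p)-\Phi_t(p)=p^TAq_t-g_{t+1}\frac{\kappa_t}{\kappa_{t+1}}(p^TAv_t)^2+O(1/t). \tag{5}$$

They also give, with scalar $O$-terms,

$$\nabla\Phi_{t+1}(p_t)=\frac{\kappa_{t+1}}{\kappa_t}\nabla\Phi_t(p_t)+O(1)Av_t+O(1/t)A\Psi_tA^Tp_t.$$

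Put $\xi=\Delta p_t$. Optimality gives $\nabla\Phi_t(p_t)\cdot\xi\le0$. Inverting $\Psi_t$ on its range, which contains $v_t$, we obtain

$$\Phi_{t+1}(p_{t+1})-\Phi_{t+1}(p_t)\le C\|\xi\|_t\big(|v_t|_{\Psi_t^{-1}}+t^{-1/2}\big)-c\|\xi\|_t^2\le C\big(|v_t|^2_{\Psi_t^{-1}}+1/t\big).$$

Add (5) at $p=p_t$, and add the same two relations for firm 2. The payoffs cancel, and Lemma 1 bounds the sum of the remaining positive terms. □

**Proof of Theorem 1.** By the observation following (2),

$$\Phi_t(p)\ge\sum_{u<t}\big[p^TAq_u-g_t(p^TAq_u)^2\big]-C.$$

Let $\pi_u=p^{*T}Aq_u\ge0$. By (4), there is $\sigma>0$ such that $(1+\sigma)g_t\pi_u\le1-\sigma$ for all $u$ and all large $t$. Take $p=(1-\epsilon)p^*+\epsilon e_i$, where $e_i$ is a vertex and $0\le\epsilon\le1$. The inequality $(z_1+z_2)^2\le(1+\sigma)z_1^2+(1+1/\sigma)z_2^2$ gives

$$\Phi_t(p)\ge\sigma(1-\epsilon)\sum_{u<t}\pi_u+\epsilon\sum_{u<t}(Aq_u)_i-C\epsilon^2t-C. \tag{6}$$

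For $\epsilon=0$ this shows $\Phi_t(p_t)\ge\Phi_t(p^*)\ge-C$, and the same holds for firm 2. Lemma 2 then yields $\Phi_t(p_t)\le C\log t$. Taking $\epsilon=\sqrt{\log t/t}$ in (6) gives $\sum_{u<t}(Aq_u)_i\le C\sqrt{t\log t}$. Together with the bound for firm 2, this proves the theorem. □

We record some further consequences. By (6), $\sum_{u<t}\pi_u\le C\log t$, so $\|p^*\|_t^2\le C+\sum_{u<t}\pi_u^2\le C\log t$. Optimality gives $g_t\|p_t-p^*\|_t^2\le\Phi_t(p_t)-\Phi_t(p^*)$. Using (3), we conclude that

$$\Phi_t(p_t)-\Phi_t(p^*)+\|p_t\|_t^2+t\,|p_t^TA\nu_t|+t\,|p^{*T}A\nu_t|\le C\log t. \tag{7}$$

## 4. Convergence of Play for Risk-Averse Agents

Put $\theta=\gamma/(\gamma+\gamma')$ and $\theta'=1-\theta$.

**Theorem 2.** *Suppose that the game has a unique equilibrium $(p^*,q^*)$ and that (4) holds. Then $p_t\to p^*$ and $q_t\to q^*$ for all priors of Section 3 and all tie-breaking rules. Moreover,*

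$$\frac1t\sum_{u\le t}|p_u-p^*|^2\le C\,\frac{(\log t)^{1-\theta}}{t^{\theta}},\qquad |\bar p_t-p^*|\le C\,\frac{(\log t)^{1-\theta/2}}{t^{(1+\theta)/2}}. \tag{8}$$

*The same bounds hold for firm 2 with $\theta'$ in place of $\theta$.*

**Remark 2.** *Games with a unique equilibrium form an open dense set [22]. The limit is the exact equilibrium of the risk-neutral game. For $\gamma=\gamma'$, the theorem gives $\operatorname{gap}_t=O((\log t/t)^{3/4})$.*

**Remark 3.** *The following heuristic explains the exponent and is not used in the proof. In one dimension, let $D$ and $B$ be the accumulated squared deviations of firms 1 and 2. Estimate (7) gives $BD=O(t\log t)$. By itself, this allows one firm to fluctuate forever while the other barely moves. Over each oscillation, however, $\gamma\,\Delta\log D$ nearly equals $\gamma'\Delta\log B$. Thus $D^\theta B^{-\theta'}$ is nearly constant, which gives $D=O((t\log t)^{1-\theta})$. The proof establishes a matrix version of this balance in discrete time and with the budget constraints.*

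The rest of this section proves Theorem 2.

### 4.1. Reduction to the Equilibrium Supports

Let $I,I'$ be the supports of $p^*,q^*$. In a matrix game, a pure strategy that is a best reply to every optimal strategy of the opponent is used in some optimal strategy [22]. Uniqueness therefore gives $(Aq^*)_i<0$ for $i\notin I$ and $(A^Tp^*)_j>0$ for $j\notin I'$. The remaining coordinates of these two vectors vanish.

Theorem 1 implies $\nu_t\to q^*$, and (7) gives $|\Psi_tA^Tp_t|\le C\sqrt{t\log t}$. Hence $\nabla\Phi_t(p_t)/\kappa_t\to Aq^*$. A maximizer on the simplex is supported on the largest coordinates of the gradient. So from some period $t_1$ on, $p_t$ is supported on $I$, and likewise $q_t$ on $I'$.

The matrix $A$ pairs the zero-sum vectors supported on $I$ with those supported on $I'$, and this pairing is nondegenerate. Indeed, if $\xi$ pairs to zero with all of the latter, then $A^T\xi$ is constant on $I'$, with value $\xi^TAq^*=0$. Then $p^*+\epsilon\xi$ is optimal for small $\epsilon$, so $\xi=0$. The other side is symmetric.

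The two spaces thus have a common dimension $d$. If $d=0$, play equals the equilibrium from $t_1$ on and the theorem holds. Otherwise choose basis matrices $U,V$ with $U^TAV=\mathrm{Id}$, and for $t\ge t_1$ write

$$p_t=p^*+Ux_t,\qquad q_t=q^*+Vy_t,\qquad\text{so that}\quad p_u^TAq_t=x_u\cdot y_t\quad(u,t\ge t_1).$$

The vectors $x_t,y_t$ range over polytopes $X,Y\subset\mathbb R^d$, each containing a ball of some radius $2c_0$ about $0$. We abbreviate $\Phi_t(p^*+Ux)$ to $\Phi_t(x)$. With $M_t=\Psi_t+\kappa_t\nu_t\nu_t^T$, define

$$B_t=U^TAM_tA^TU,\qquad S_t=\kappa_tU^TA\nu_t,\qquad b=U^TAM_tA^Tp^*.$$

Let $D_t,S_t'$ be the counterparts of $B_t,S_t$ for firm 2. For $t\ge t_1$ the vector $b$ is constant, and

$$\Delta B_t=y_ty_t^T,\qquad \Delta D_t=x_tx_t^T,\qquad \Delta S_t=y_t,\qquad \Delta S_t'=-x_t. \tag{9}$$

Since $M_t\ge\Psi_1$ and the pairing is nondegenerate, $B_t\ge c$, and likewise $D_t\ge c$. Exchanging the firms replaces $(x,y,B,D,\gamma,\theta)$ by $(y,-x,D,B,\gamma',\theta')$. Every statement below has such a counterpart.

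Define

$$\rho_t=|y_t|^2_{B_t^{-1}}+|x_t|^2_{D_t^{-1}}+1/t.$$

By Lemma 1, the sum of $\rho_t$ over any $W$ periods is at most $C\log(1+W)$. Its $k$-th largest value is therefore at most $C\log(1+k)/k$. In particular,

$$\rho_t\to0,\qquad \sum_t\rho_t^{5/4}<\infty. \tag{10}$$

Write $\nabla_x\Phi_t(x_t)=2g_tn_t$. The vector $n_t$ belongs to the outward normal cone of $X$ at $x_t$, so it vanishes when $x_t$ is interior.

**Lemma 3.** *For all sufficiently large $t$ and all $|x^\circ|\le c_0$,*

$$|n_t|+|x_t-x^\circ|^2_{B_t}\le C\big(\Phi_t(x_t)-\Phi_t(x^\circ)\big), \tag{11}$$

$$|n_t|+|x_t|^2_{B_t}+|S_t|_{B_t^{-1}}\le C\log t, \tag{12}$$

$$B_tx_t+n_t+b=\Big(\frac1{2\gamma}+O\Big(\frac{\log t}t\Big)\Big)S_t, \tag{13}$$

$$B_{t+1}\Delta x_t+\Delta n_t=f_t:=\Big(\frac1{2\gamma}-x_t\cdot y_t\Big)y_t+\zeta_t,\qquad |\zeta_t|_{B_t^{-1}}\le Ct^{-3/4}. \tag{14}$$

**Proof.** Differentiating (3) gives (13) with the scalar factor $1/(2g_t)+p_t^TA\nu_t$, which has the stated form by (7). Since $\Phi_t$ is quadratic,

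$$\Phi_t(x_t)-\Phi_t(x^\circ)=2g_t\,n_t\cdot(x_t-x^\circ)+g_t\Big(|x_t-x^\circ|^2_{B_t}-\frac{(S_t\cdot(x_t-x^\circ))^2}{\kappa_t}\Big).$$

The ball of radius $c_0$ about $x^\circ$ lies in $X$, so $n_t\cdot(x_t-x^\circ)\ge c_0|n_t|$.

First take $x^\circ=0$. By (7), both the left side and $S_t\cdot x_t=\kappa_t(p_t-p^*)^TA\nu_t$ are $O(\log t)$. This bounds the first two terms of (12), and (13) then bounds the third. It follows that $S_tS_t^T/\kappa_t\le B_t/2$ for large $t$, which gives (11). Finally, (14) is the difference of (13) in consecutive periods, estimated with (12). □

Put $a=2/\min(\theta,\theta')\ge4$. Fix $t_0$ so large that, for $t\ge t_0$, Lemma 3 applies, the factor in (13) is at least $1/(4\gamma)$, and $(1-\rho_t)^a\ge1/2$ with $\rho_t<1$. Then $B_t\le B_{t+1}\le2B_t$, so the associated norms are interchangeable up to constants. From now on $t\ge t_0$.

### 4.2. The Effect of the Budget Constraints

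For $\mu\ge2$, define a norm by

$$[\xi]^2_{t,\mu}=\min_{\xi=\xi_1+\xi_2}\big(|\xi_1|^2_{B_{t+1}}+\mu|\xi_2|^2\big)=\mu\,\xi^TB_{t+1}(B_{t+1}+\mu)^{-1}\xi.$$

**Lemma 4.** *We have $|\Delta x_t|_{B_t}+|\Delta n_t|_{B_t^{-1}}\le C\sqrt{\rho_t}$ and*

$$\sum_{t\ge t_0}\Big([\Delta x_t]^2_{t,\mu}+[B_{t+1}^{-1}\Delta n_t]^2_{t,\mu}\Big)\le C\log\mu.$$

**Proof.** For a face $F$ of $X$, let the columns of $O_F$ be an orthonormal basis of its direction space. Put $B^F_t=O_F^TB_tO_F$ and $P_F=O_F(B^F_{t+1})^{-1}O_F^T$, with $P_F=0$ for a vertex. For $\sigma\in[0,1]$, consider the maximizer over $X$ of

$$(B_{t+1}x_t+n_t+\sigma f_t)\cdot x-\tfrac12|x|^2_{B_{t+1}}.$$

It is continuous and piecewise affine in $\sigma$, and by (14) it runs from $x_t$ to $x_{t+1}$. While it lies in the relative interior of $F$, its derivative is $P_Ff_t$. Thus $\Delta x_t$ is a convex combination of the vectors $P_Ff_t$, and $B_{t+1}^{-1}\Delta n_t=P_Xf_t-\Delta x_t$. The first assertion follows from $|P_Ff_t|_{B_{t+1}}\le|f_t|_{B_{t+1}^{-1}}\le C\sqrt{\rho_t}$.

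There are finitely many faces, and the contribution of $\zeta_t$ is square summable. It remains to bound $\sum_t[P_Fy_t]^2_{t,\mu}$ for a fixed $F$. Put

$$\ell=|O_F^Ty_t|^2_{(B^F_{t+1})^{-1}},\qquad \ell_\mu=|O_F^Ty_t|^2_{(B^F_{t+1}+\mu)^{-1}},$$

so that $0\le\ell_\mu\le\ell<1$. Restricting $\xi_1,\xi_2$ to the direction space of $F$ gives

$$[P_Fy_t]^2_{t,\mu}\le\ell-\ell_\mu\le\log\frac{1-\ell_\mu}{1-\ell}=\Delta\log\frac{\det B_t^F}{\det(B_t^F+\mu)}.$$

The logarithm of the determinant ratio always lies in $[-C\log\mu,0]$, so the sum is at most $C\log\mu$. □

### 4.3. A Measure of Imbalance

For $s>0$, define

$$G_t(s)=(B_t+sD_t^{-1})^{-1},\qquad r_t(s)=\operatorname{tr}G_t(s),\qquad Q_t=\int_0^\infty r_t(s)\,s^{\theta-1}ds.$$

Up to a constant factor, $Q_t$ is the trace of a weighted geometric mean of $B_t^{-1}$ and $D_t$ [19]. For $d=1$ it is a multiple of $D_t^\theta B_t^{-\theta'}$. Our measure of imbalance is

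$$Z_t=\max\big(Q_t^{1/\theta},\,(Q_t')^{1/\theta'}\big).$$

Since $r_t$ decreases in $s$, we have $r_t(s)\le\min(C,Q_ts^{-\theta})$. Consequently,

$$|\xi|^2\le Q_ts^{-\theta}\big(|\xi|^2_{B_t}+s|\xi|^2_{D_t^{-1}}\big)\qquad\text{for all }\xi\text{ and all }s>0. \tag{15}$$

We will show that $Z_t$ is bounded. The factor $\log t$ in (12) is an obstacle, and the next lemma replaces it by a quantity that does not depend on time.

**Lemma 5.** *There are constants $C_*,R_0$ with the following property. Suppose that $R\ge R_0$ and $Z_t\le R$ for $t_0\le t\le T$. For every $\Lambda\ge R$ and every $t\in[t_0,T]$, there are $x^\circ,y^\circ$ of norm at most $1/\Lambda$ such that*

$$|x_t-x^\circ|^2_{B_t}+|y_t-y^\circ|^2_{D_t}+|n_t|+|n_t'|\le C_*\log\Lambda.$$

**Proof.** For $\Lambda\ge T$, use (12) with $x^\circ=y^\circ=0$. Put $K=9a$ and $\Lambda_+=\Lambda^{K^{2d+1}}$. Iterating $\Lambda\mapsto\Lambda_+$ eventually exceeds $T$, so it suffices to deduce the assertion for $\Lambda$ from the assertion for $\Lambda_+$.

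We take $R_0$ so large that $C_*\log\Lambda_+\le\Lambda$ whenever $\Lambda\ge R_0$. The induction hypothesis is used only through this inequality, so the constants $C$ below do not depend on $C_*$. We may therefore choose $C_*$ first and $R_0$ afterwards.

Fix $t$. One of the $2d+1$ intervals $(\Lambda^{K^j},\Lambda^{K^{j+1}}]$, $0\le j\le2d$, contains no eigenvalue of $B_t$ or $D_t$. Call it $(\lambda,\lambda^K]$ and set $W=\lceil\lambda^{3a}\rceil$. Note that $\log(1+W)\le C\log\Lambda$. If $t-W<t_0$, then (12) again suffices, so assume $t-W\ge t_0$.

*Finding a recent period with small deviations.* Let $\Pi$ be the orthogonal projection onto the eigenspaces of $B_t$ with eigenvalues at most $\lambda$. For $t-W\le k\le t$, the induction hypothesis gives $|n_k|\le\lambda$. It also places $x_k$ within $\lambda^{-K}$ of a vector whose squared $B_k$-norm is at most $\lambda$. Since $B_t\le B_k+CW$, we get

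$$|x_k-\Pi x_k|^2\le CW\lambda^{-K}\le CW^{-2}. \tag{16}$$

For $\xi$ in the range of $\Pi$, apply (15) with $Q_t\le\lambda$ and $s^\theta=2\lambda^2$. This gives $|\xi|^2\le C\lambda^a|\xi|^2_{D_t^{-1}}$. By (9), $\sum_{k=t-W}^{t-1}|x_k|^2_{D_t^{-1}}\le d$. Combining these facts with (16), and arguing likewise for firm 2, we obtain

$$\sum_{k=t-W}^{t-1}\big(|x_k|^2+|y_k|^2\big)\le C\lambda^a. \tag{17}$$

Hence some $u\in[t-W,t-1]$ satisfies $|x_u|+|y_u|\le C\lambda^{-a}$. For large $R_0$ this is at most $1/\Lambda\le c_0$. We take $x^\circ=x_u$ and $y^\circ=y_u$.

*Comparing periods $u$ and $t$.* Summing (5) gives

$$\Phi_t(x_u)-\Phi_u(x_u)\ge x_u\cdot(S_t-S_u)-C\sum_{k=u}^{t-1}(p_u^TAv_k)^2-C\log(1+W).$$

For $k\in\{u,t\}$, (17) shows that $\Pi B_k$ has operator norm at most $\lambda+C\lambda^a$. So (13) gives $|\Pi S_k|\le C\lambda^a$. With (16) and $|S_t-S_u|\le CW$, this yields $|x_u\cdot(S_t-S_u)|\le C$.

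Next, $p_u^TAv_k=x_u\cdot(y_k-S_k/\kappa_k)-p^{*T}A\nu_k$. By (12) and $B_k\le Ck$, we have $|S_k|/\kappa_k\le Ck^{-1/4}$. By (7) and (17), the sum of squares is therefore at most $C\lambda^{-2a}(\lambda^a+W^{1/2})+C\le C$.

The same estimates hold for firm 2. Lemma 2 now gives

$$\big(\Phi_t(x_t)-\Phi_t(x_u)\big)+\big(\Phi_t'(y_t)-\Phi_t'(y_u)\big)\le E_t-E_u+C\log(1+W)\le C\log\Lambda,$$

and (11) completes the induction. □

### 4.4. The Imbalance Stays Bounded

We omit the index $t$ when no confusion can arise. Put $J=sG'=(B^{-1}+D/s)^{-1}$, and define the bilinear form

$$\langle\eta,\xi\rangle_t=(G\eta)\cdot(GJ\xi),$$

which depends on $s$. The definitions give

$$G\le B^{-1},\quad G\le D/s,\quad G\le Qs^{-\theta},\qquad J\le B,\quad J\le sD^{-1},\quad J\le Q's^{\theta}. \tag{18}$$

Since $G\le B^{-1}$ and $J\le B$, the matrix $G^{1/2}J^{1/2}$ has norm at most one. Also $QQ'\le Z$. Hence

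$$|\langle\eta,\xi\rangle|\le r\,|\eta|_G|\xi|_J,\qquad |\eta|_G|\xi|_J\le\sqrt Z\,|\eta||\xi|. \tag{19}$$

By (9),

$$G_{t+1}^{-1}-G_t^{-1}=yy^T-\frac{sD^{-1}xx^TD^{-1}}{1+|x|^2_{D^{-1}}}.$$

By (18), this matrix lies between $-\rho G^{-1}$ and $\rho G^{-1}$. Thus $G_{t+1}=G^{1/2}(\mathrm{Id}+O(\rho))G^{1/2}$ uniformly in $s$, and the same holds for $J$ by symmetry. It follows that $Z_{t+1}\le2Z_t$. Substituting these expressions into the bilinear form, and expanding $G_{t+1}$ to first order, gives

$$|\langle\eta,\xi\rangle_{t+1}-\langle\eta,\xi\rangle_t|\le C\rho\,r\,|\eta|_G|\xi|_J, \tag{20}$$

$$\Delta Q_t=\int_0^\infty\big(s|GD^{-1}x|^2-|Gy|^2\big)s^{\theta-1}ds+O(\rho^2Q_t). \tag{21}$$

The next identity is the reason for the choice of $\theta$.

**Lemma 6.** *Let $\Theta_t(s)=\frac1{2\gamma}\langle y,B^{-1}y\rangle-\frac1{2\gamma'}\langle D^{-1}x,x\rangle$. Then*

$$\Delta Q_t=-4(\gamma+\gamma')\int_0^\infty\Theta_t(s)\,s^{\theta-1}ds+O(\rho_t^2Q_t).$$

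**Proof.** We have $\partial_sG=-GD^{-1}G$ and $J=sD^{-1}GB$. Put $\varphi=sGD^{-1}x=x-GBx$, so that $\partial_s\varphi=GJx/s$. Then

$$\langle y,B^{-1}y\rangle=-\frac s2\,\partial_s|Gy|^2,\qquad \langle D^{-1}x,x\rangle=\frac12\,\partial_s|\varphi|^2.$$

We integrate by parts. The boundary terms vanish because, for fixed $t$, $Gy=O(\min(1,1/s))$ and $\varphi=O(\min(s,1))$. The result is

$$\int_0^\infty\Theta_t\,s^{\theta-1}ds=\frac{\theta}{4\gamma}\int_0^\infty|Gy|^2s^{\theta-1}ds-\frac{1-\theta}{4\gamma'}\int_0^\infty s|GD^{-1}x|^2s^{\theta-1}ds.$$

Both coefficients equal $1/(4(\gamma+\gamma'))$. Comparison with (21) proves the lemma. □

By (14), $\Theta_t$ is the leading part of the increment of $\langle y_t,x_t\rangle_t$ when no constraint binds. So the increments of $Q_t$ nearly telescope. We now control all the errors.

**Proposition 1.** *The sequence $Z_t$ is bounded.*

**Proof.** Suppose not, and let $T_j$ be the first $t\ge t_0$ with $Z_t\ge4^j$. For a large integer $N$, set

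$$T=T_{2N},\qquad R=2\cdot4^{2N},\qquad L=\log R,\qquad \mu=L^{2a+6}.$$

Since $Z_{t+1}\le2Z_t$, we have $Z_t\le R$ up to $T$, so Lemma 5 applies.

For $N<j\le2N$, call $[T_{j-1},T_j]$ a *stage*, with level $\omega=2\cdot4^j\in[\sqrt R,R]$. During the stage $Z_t\le\omega$. It starts with $Z_t\le\omega/4$ and ends with $Z_t\ge\omega/2$. So over the stage, either $Q$ increases by at least $c\omega^\theta$ or $Q'$ increases by at least $c\omega^{\theta'}$. We show that this cannot happen in all $N$ stages. Below, $o(\cdot)$ refers to $N\to\infty$, uniformly over stages.

*Step 1: Constraints rarely bind.* Call $t$ a *boundary period* if $n_t\ne0$ or $n_t'\ne0$. We claim that a boundary period $t\le T$ with $Z_t\le\omega\le R$ satisfies

$$\rho_t\ge\frac1{\omega L^a}. \tag{22}$$

Suppose, for instance, that $n_t\ne0$, so $|x_t|\ge2c_0$. Use Lemma 5 with $\Lambda=R$ and put $\xi=x_t-x^\circ$. Then $|\xi|\ge c_0$ and $|\xi|_B^2\le C_*L$. Inequality (15) with $s=\omega(2C_*L/c_0^2)^{1/\theta}$ gives $s|\xi|^2_{D^{-1}}\ge C_*L$. Since $|\xi|^2_{D^{-1}}\le2\rho_t+C/R^2$, the claim follows for large $N$.

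By (22) with $\omega=R$ and Lemma 1, there are at most $R^2$ boundary periods up to $T$. Let $\chi_t=1$ if $t$ or $t+1$ is a boundary period, and $\chi_t=0$ otherwise. Lemma 1 then gives

$$\sum_{t_0\le t<T}\chi_t\rho_t\le CL. \tag{23}$$

Put $\delta_t=\big(B_{t+1}^{-1}-(B_{t+1}+\mu)^{-1}\big)\Delta n_t$. Then $|\delta_t|_{B_t}\le[B_{t+1}^{-1}\Delta n_t]_{t,\mu}$. Define

$$h_t=\sqrt L\,\rho_t^{5/4}+\frac{\chi_t\rho_t}L+\chi_t\sqrt{\rho_t}\,\big(|\delta_t|_{B_t}+|\delta_t'|_{D_t}\big).$$

By (10), (23), Lemma 4 and the Cauchy–Schwarz inequality,

$$\sum_{t_0\le t<T}h_t\le C\sqrt{L\log L}=o(N). \tag{24}$$

It suffices to show that $h_t$ sums to at least $c$ over $T_{j-1}\le t<T_j$ for each stage. Fix a stage. By symmetry, assume that $Q$ increases by at least $c\omega^\theta$.

*Step 2: A corrector.* Put $s_0=\omega L^{-a}$. During the stage,

$$\int_0^\infty r\,s^{\theta-1}ds\le\omega^\theta,\qquad \int_0^{s_0}r\,s^{\theta-1}ds\le Cs_0^\theta\le C\omega^\theta L^{-2}. \tag{25}$$

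For $s\ge s_0$, set $w_t=(B_t+\mu)^{-1}n_t$ and $w_t'=(D_t+\mu)^{-1}n_t'$. For $s<s_0$, set $w_t=w_t'=0$. Define

$$\tilde x_t=x_t+w_t,\qquad \tilde y_t=y_t+w_t',\qquad \Gamma_t=\int_0^\infty\langle\tilde y_t,\tilde x_t\rangle_t\,s^{\theta-1}ds.$$

Lemma 5 gives $|w|_B+|w'|_D\le C_*L/\sqrt\mu\le L^{-a-1}\le1$. If either vector is nonzero, then $s\ge s_0$ and (22) gives $\sqrt{s\rho}\ge L^{-a}$. With (18), this yields

$$|w'|_G\le\frac{\chi\sqrt\rho}L,\qquad |w|_J\le\frac{\chi\sqrt{s\rho}}L,\qquad |\tilde y|_G\le2\sqrt\rho,\qquad |\tilde x|_J\le2\sqrt{s\rho}. \tag{26}$$

Now use Lemma 5 with $\Lambda=R/\rho_t$. By (18) and (19),

$$|y|_G|x|_J+|x\cdot y|\le2\sqrt\rho\,|x-x^\circ|_B+C\sqrt R\,|x^\circ|\le C\sqrt{\rho\log(R/\rho)}.$$

Passing to $\tilde x,\tilde y$ adds at most $|\tilde y|_G|w|_J+|w'|_G|x|_J\le3\sqrt\rho$, because $|w|_B,|w'|_D\le1$. Therefore

$$|\tilde y|_G|\tilde x|_J+|x\cdot y|\le C\sqrt L\,\rho^{1/4}. \tag{27}$$

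For $s\ge s_0$, Lemma 5 with $\Lambda=R$ gives a second bound:

$$|\tilde y|_G|\tilde x|_J\le s^{-1/2}|\tilde y-y^\circ|_D\,|\tilde x-x^\circ|_B+CR^{-1/2}\le C\big(Ls_0^{-1/2}+R^{-1/2}\big)=o(1).$$

Use this bound for $s\ge s_0$ and (27) for $s<s_0$. By (19) and (25),

$$|\Gamma_t|=o(\omega^\theta)\quad\text{throughout the stage.} \tag{28}$$

*Step 3: Increments of the corrector.* For $s\ge s_0$,

$$\Delta w_t=B_{t+1}^{-1}\Delta n_t-\delta_t-(B_{t+1}+\mu)^{-1}y_t\,(y_t\cdot w_t),$$

and the last term has $B$-norm at most $\rho$. By (14), $\Delta x_t=B_{t+1}^{-1}(f_t-\Delta n_t)$. Also $B_{t+1}^{-1}y=B^{-1}y/(1+|y|^2_{B^{-1}})$. Using (27), $t^{-3/4}\le\rho^{3/4}$ and Lemma 4, we obtain for every $s$

$$\Delta\tilde x=\frac{B^{-1}y}{2\gamma}+\varepsilon,\qquad \Delta\tilde y=-\frac{D^{-1}x}{2\gamma'}+\varepsilon',\qquad |\Delta\tilde x|_B+|\Delta\tilde y|_D\le C\sqrt\rho, \tag{29}$$

where

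$$\sqrt\rho\,\big(|\varepsilon|_B+|\varepsilon'|_D\big)\le C\big(h_t+\mathbf 1_{s<s_0}\,\chi_t\rho_t\big). \tag{30}$$

The increment of $\langle\tilde y_t,\tilde x_t\rangle_t$ consists of the change in the form, evaluated at $(\tilde y_{t+1},\tilde x_{t+1})$, plus

$$\langle\tilde y,\Delta\tilde x\rangle+\langle\Delta\tilde y,\tilde x\rangle+\langle\Delta\tilde y,\Delta\tilde x\rangle.$$

We estimate these contributions in turn.

(i) By (26), (27), (29) and $G\le CD$, we have $|\tilde y_{t+1}|_G|\tilde x_{t+1}|_J\le C\sqrt L\rho^{1/4}$. By (20), the change in the form contributes $O(rh_t)$.

(ii) The two first-order terms add up to

$$\Theta_t+\langle y,\varepsilon\rangle+\langle\varepsilon',x\rangle+\langle w',\Delta\tilde x\rangle+\langle\Delta\tilde y,w\rangle.$$

By (18) and (19), the terms containing $\varepsilon,\varepsilon'$ are bounded by $r$ times the left side of (30). By (26) and (29), the last two terms are $O(r\chi\rho/L)=O(rh_t)$.

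(iii) If $\chi_t=1$ and $s\ge s_0$, the second-order term is $O(r\rho\,s_0^{-1/2})=O(rh_t)$. In all other cases it equals $\langle\Delta y,\Delta x\rangle$. From (18) and $B,D\ge c$ we have $J\le B$, $J\le Cs$, $G\le C$ and $G\le CD/(s+2)$. Hence

$$|\xi|_J\le C[\xi]_{t,s+2},\qquad |\eta|_G\le C(s+2)^{-1/2}[\eta]'_{t,s+2}.$$

Lemma 4 now gives $\sum_t|\Delta y|_G|\Delta x|_J\le C(s+2)^{-1/2}\log(s+2)$. After summing over the stage and integrating, these terms contribute at most

$$C\int_0^\infty\min(1,\omega^\theta s^{-\theta})\,\frac{\log(s+2)}{\sqrt{s+2}}\,s^{\theta-1}ds\le Cs_0^\theta+C\omega^\theta\,\frac{\log s_0}{\sqrt{s_0}}=o(\omega^\theta).$$

*Step 4: Summation.* By (23) and (25), the terms $r\,\mathbf 1_{s<s_0}\chi_t\rho_t$ contribute $O(\omega^\theta/L)$ in total. Sum over $T_{j-1}\le t<T_j$. The increments of $\Gamma_t$ telescope, and (28) gives

$$\Big|\sum_t\int_0^\infty\Theta_t\,s^{\theta-1}ds\Big|\le C\omega^\theta\Big(o(1)+\sum_th_t\Big).$$

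By Lemma 6 and $\rho_t^2\le h_t$, the increase in $Q$ satisfies the same bound. That increase is at least $c\omega^\theta$, so $\sum_th_t\ge c$ for large $N$. Adding over the $N$ stages contradicts (24). □

### 4.5. Proof of Theorem 2

Let $R=\max(R_0,\sup_tZ_t)$, and apply Lemma 5 with $\Lambda=R/\rho_t$. The vector $\xi=x_t-x^\circ$ satisfies $|\xi|^2_{B_t}\le C\log(R/\rho_t)$ and $|\xi|^2_{D_t^{-1}}\le C\rho_t$. Taking $s=1/\rho_t$ in (15) gives

$$|x_t|^2\le C\rho_t^\theta\log(R/\rho_t)\to0.$$

Thus $p_t\to p^*$, and likewise $q_t\to q^*$. In particular, $n_t=n_t'=0$ for large $t$.

For the rates, put $\tau_t=\operatorname{tr}(B_tD_t)$. By (9) and (12),

$$\Delta\tau_t=|x_t|^2_{B_t}+|y_t|^2_{D_t}+(x_t\cdot y_t)^2\le C\log t, \tag{31}$$

so $\tau_t\le Ct\log t$. Since $B_t\le\tau_tD_t^{-1}$, inequality (15) with $s=\tau_t$ gives $\mathrm{Id}\le2Q_t\tau_t^{1-\theta}D_t^{-1}$. Together with its counterpart, this shows

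$$D_t\le C\tau_t^{1-\theta},\qquad B_t\le C\tau_t^{\theta}. \tag{32}$$

The first bound in (8) follows from $\sum_{t_1\le u<t}|x_u|^2\le\operatorname{tr}D_t$. For the second, (12) and (13) for firm 2 give

$$|S_t'|\le C(|D_ty_t|+1)\le C\big(\tau_t^{1-\theta}\log t\big)^{1/2}. \tag{33}$$

By (9), $t(\bar p_t-p^*)+US'_{t+1}$ is eventually constant. This proves (8), and the bounds for firm 2 follow by symmetry. □

## 5. Exactness of the Rates

In completely mixed games, the exponents in Theorem 2 describe every path that does not start with equilibrium beliefs.

**Theorem 3.** *Suppose that the equilibrium is unique and completely mixed, that $\gamma,\gamma'>0$, and that $(\nu_1,\nu_1')\ne(q^*,p^*)$. Then*

$$\liminf_{t\to\infty}\ t^{\theta-1}\sum_{u\le t}|p_u-p^*|^2>0,\qquad \limsup_{t\to\infty}\ t^{(1+\theta)/2}|\bar p_t-p^*|>0,$$

*and likewise for firm 2 with $\theta'$. Suppose in addition that $A=-A^T$, $\gamma=\gamma'$ and the priors coincide. Then both bounds in (8) are attained up to a constant factor, the first for all large $t$ and the second for infinitely many $t$.*

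**Remark 4.** *Consider matching pennies with $\gamma=3\gamma'$ and prior means away from equilibrium. Up to logarithms, the mean squared errors are $t^{-3/4}$ for firm 1 and $t^{-1/4}$ for firm 2. For identical firms in rock–paper–scissors with a nonuniform prior mean, the rate $(\log t/t)^{3/4}$ for the averages is sharp, including the logarithm.*

**Proof.** Here $Aq^*=0$ and $A^Tp^*=0$. So we may take $t_1=1$, we have $b=0$, and $\Phi_t(x)=S_t\cdot x-g_t\|Ux\|_t^2$ is strictly concave.

The pair $(S_t,S_t')$ is nonzero at $t=1$ and never vanishes. Indeed, if it vanished at $t+1$, then $S_t=-y_t$ and $S_t'=x_t$, so $S_t\cdot x_t+S_t'\cdot y_t=0$. Since $\Phi_t(x_t)+\Phi_t'(y_t)\ge0$, this forces $x_t=y_t=0$. The pair would then already vanish at $t$.

It follows that

$$\hat E_t=\max_{x\in\mathbb R^d}\big(S_t\cdot x-\gamma|x|^2_{B_t}\big)+\max_{y\in\mathbb R^d}\big(S_t'\cdot y-\gamma'|y|^2_{D_t}\big)$$

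is always positive. For large $t$, (13) shows that the maximizers $\hat x,\hat y$ are scalar multiples of $x_t,y_t$, with factors $1+O(\log t/t)$. In particular, $\hat E_t$ is comparable to $|x_t|^2_{B_t}+|y_t|^2_{D_t}$. Completing the square shows that the first maximum changes in period $t$ by

$$\hat x\cdot y_t-\gamma(\hat x\cdot y_t)^2+\frac{(1-2\gamma\,\hat x\cdot y_t)^2}{4\gamma}\,|y_t|^2_{B_{t+1}^{-1}}.$$

Put $z_t=x_t\cdot y_t$ and $\ell_t=\rho_t-1/t$. Both tend to zero. Adding the corresponding expression for firm 2 gives

$$\Delta\hat E_t\ge c\ell_t-Cz_t^2-C|z_t|\frac{\log t}t. \tag{34}$$

Now $|z_t|\le|x_t|_{B_t}\sqrt{\ell_t}$ and $B_t\le\tau_tD_t^{-1}$. Hence $z_t^2\le C\hat E_t\ell_t$ and $|z_t|\le\sqrt{\tau_t}\,\ell_t$. Since $\tau_t\le Ct\log t$, we get $\Delta\hat E_t\ge(c-C\hat E_t)\ell_t$ for large $t$. So $\hat E_t$ cannot decrease when it is small, and eventually it cannot halve in one step. It is therefore bounded away from zero, and (31) gives $\tau_t\ge ct$.

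By (32), $\tau_t\le C\tau_t^\theta\operatorname{tr}D_t$. Thus, for large $t$,

$$\sum_{u<t}|x_u|^2\ge c\,\tau_t^{1-\theta}. \tag{35}$$

For the averages, (9), (12) and (13) give

$$\Delta(S_t\cdot S_t')=2\gamma'|y_t|^2_{D_t}-2\gamma|x_t|^2_{B_t}+o(1).$$

By (33) and its counterpart, $|S_t\cdot S_t'|\le C\sqrt{\tau_t}\log t=o(t)$. Combining this with (31) and $\tau_t\ge ct$ gives $\sum_{u<t}|y_u|^2_{D_u}\ge c\tau_t$. By (13) for firm 2, $\sum_{u<t}y_u\cdot S_u'\ge c\tau_t$ as well. Since $\sum_{u<t}|y_u|^2\le C\tau_t^\theta$, the Cauchy–Schwarz inequality yields

$$\sum_{u<t}|S_u'|^2\ge c\,\tau_t^{2-\theta}. \tag{36}$$

With $\tau_t\ge ct$, inequalities (35) and (36) prove the two general lower bounds.

In the symmetric case, uniqueness of the maximizers gives $p_t=q_t$, so $z_t=p_t^TAp_t=0$. Then (34) gives $\Delta\hat E_t\ge c\,\Delta\log\det B_t$ for large $t$. The counterpart of (35) gives $\operatorname{tr}B_t\ge c\sqrt t$, and $B_t\ge c$, so $\hat E_t\ge c\log t$ for large $t$. By (31), $\tau_t\ge ct\log t$. Inserting this in (35) and (36) proves the last assertion. □

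## 6. Conclusions

Learned risk can produce convergence even though it disappears in the limit. In zero-sum games with a unique equilibrium and risk aversion satisfying (4), Bayesian mean–variance firms come to play the exact equilibrium. Their averages converge faster than Karlin's rate, and the more risk-averse firm has the larger exponent. The mechanism is that each firm's fluctuations make its rival cautious, while an almost conserved matrix mean keeps the two effects in balance.

The results have limits. They require divisible, exactly observed allocations, and the constants are not uniform over games, priors or risk aversions. The rates concern mean squared errors and averages, and we give no rate for each individual period. With several equilibria we have proved only Theorem 1. Convergence of play in that case remains open, as do extensions to other risk criteria and to markets with more than two firms.
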